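\documentclass[11pt]{amsart}

\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}

\title[A Product Lyapunov Function and the Critical Dimension]{A Product Lyapunov Function and the Critical Dimension for Cauchy--Barzilai--Borwein and Cyclic Gradient Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Cyclic steepest descent uses each Cauchy step $m\ge2$ times; for $m=2$ it is the Cauchy--Barzilai--Borwein method. On a strongly convex quadratic with $n$ distinct eigenvalues, the simplified model of Dai and Fletcher predicts superlinear convergence for $n<2m$ and linear convergence for $n\ge2m$. Gu has proved the first prediction. We show that the second fails in the critical dimension, and we find the true rate there: for every Hessian with exactly $2m$ distinct eigenvalues and almost every initial point,
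\[
  \norm{\nabla f(x_k)}=\exp\bigl(-k^{3/2+o(1)}\bigr).
\]
The proof uses a normalized product of all spectral components of the gradient. Along randomly chosen backward orbits its logarithm is nearly a martingale, and a dilogarithm identity determines the sign of the remaining drift. For $n>2m$, the same product gives the lower bound $\exp(-O(k^2))$ for almost every initial point. It also excludes superlinear convergence almost surely when more than $2m$ spectral components are initially present and the long and short quotients are mixed with independent random weights of bounded density. This covers random convex combinations of the two Barzilai--Borwein steps for $n\ge5$.
\end{abstract}

\maketitle

\section{Introduction}

We study gradient iterations for
\begin{equation}\label{eq:quadratic}
  f(x)=\frac12x^{\mathsf T}Hx-b^{\mathsf T}x,
  \qquad H=H^{\mathsf T}\succ0,
\end{equation}
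on a finite-dimensional Euclidean space. Let $\Lambda=\{\lambda_1<\dots<\lambda_n\}$ be the set of distinct eigenvalues of $H$, let $P_1,\dots,P_n$ be the spectral projectors, and write $g(x):=\nabla f(x)$ and $g_k:=g(x_k)$. For a nonzero vector $g$, define the long and short quotients
\[
  \alpha^{\rm L}(g):=\frac{g^{\mathsf T}g}{g^{\mathsf T}Hg},
  \qquad
  \alpha^{\rm S}(g):=\frac{g^{\mathsf T}Hg}{g^{\mathsf T}H^2g}.
\]
The two Barzilai--Borwein (BB) steps are $\alpha^{\rm L}(g_{k-1})$ and $\alpha^{\rm S}(g_{k-1})$ \cite{BarzilaiBorwein1988}. Cyclic steepest descent with cycle length $m\ge2$ is the iteration
\begin{equation}\label{eq:csd}
  x_{k+1}=x_k-\alpha_kg_k,
  \qquad
  \alpha_k=\alpha^{\rm L}\bigl(g_{m\lfloor k/m\rfloor}\bigr),
\end{equation}
one of the gradient methods with retards of \cite{Friedlander1999}. For $m=2$ it alternates a Cauchy step with a long BB step, and it is known as the Cauchy--Barzilai--Borwein or alternate step method \cite{RaydanSvaiter2002,Dai2003}.

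Dai and Fletcher \cite{DaiFletcher2005} observed that such methods pass from superlinear to linear convergence as $n$ grows. They explained this with a simplified recurrence in which bounded terms are dropped. For \eqref{eq:csd}, that model is superlinear when $n<2m$ and linear when $n\ge2m$; see also the account in \cite{GuCSD2026}. Gu \cite{GuCSD2026} proved that, for $n<2m$, the actual method converges doubly exponentially from almost every initial point. This leaves the following question.

\begin{quote}
How fast does the actual iteration converge from a typical initial point once $n$ reaches $2m$?
\end{quote}

We answer it in the critical dimension. If $n=2m$, then for every choice of the eigenvalues and Lebesgue-almost every $x_0$,
\begin{equation}\label{eq:intro-law}
  \norm{g_k}=\exp\bigl(-k^{3/2+o(1)}\bigr)
\end{equation}
(Theorem~\ref{thm:critical}). Convergence is therefore $R$-superlinear, contrary to the simplified model, but its $R$-order is one. In particular, \eqref{eq:intro-law} is the typical rate of the Cauchy--Barzilai--Borwein method on every four-dimensional problem \eqref{eq:quadratic} with simple spectrum.

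Our starting point is the Lyapunov function of Yang and Yuan \cite{YangYuanLyapunov2026,YangYuanSharp2026}. It is a monomial in the two endpoint components of the gradient, and it contracts at every BB step. We use instead a monomial in all the components,
\begin{equation}\label{eq:product}
  \boxed{\;
  \underline f(x):=\frac{\prod_{i=1}^n\norm{P_ig(x)}}{\norm{g(x)}^{2m}}.\;}
\end{equation}
This is a Lyapunov function in the reverse sense, since it limits how fast the gradient can decay. Over one cycle it changes by a bounded factor, unless a cancellation brings the Rayleigh quotient unusually close to an interior eigenvalue. Its degree of homogeneity is $n-2m$.

For $n>2m$ the degree is positive, and we obtain two lower bounds. The exact method \eqref{eq:csd} satisfies $\norm{g_k}\ge\exp(-O(k^2))$ for almost every $x_0$ (Theorem~\ref{thm:above}). Together with \eqref{eq:intro-law}, this shows that Gu's range $n<2m$ for doubly exponential convergence is sharp for every spectrum. If the long and short quotients are mixed with independent random weights of bounded density, and all $n$ components of $g_0$ are nonzero, then convergence is almost surely no faster than linear (Theorem~\ref{thm:random}). This holds for every prescribed pattern of retards smaller than $m$. It thus applies to the BB family of Dai, Huang, and Liu \cite{DaiHuangLiu2019}, with such random weights, when $n\ge5$.

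For $n=2m$ the degree is zero, and the bounded terms omitted from the simplified model decide the rate. They make $-\log\underline f$ diffuse to size about $k^{1/2}$. The logarithmic progress in a cycle is typically of the same size, and summation gives the exponent $3/2$. The main difficulty is to show that almost no orbit is trapped in a region where all components are comparable.

Several ingredients come from earlier work. The comparison of $n$ with $2m$ is due to Dai and Fletcher. The constant Jacobian and the inverse branches of the cycle map are due to Gu \cite{GuCSD2026}, who also controlled cancellations by thin-band estimates. Logarithmic depths and their sum appear in his study of three-dimensional BB \cite{GuBB2026}, and the use of normalized spectral energies goes back to Akaike \cite{Akaike1959}. Our treatment of a drift that vanishes at infinity follows the approach of Lamperti \cite{Lamperti1960}. On the linear side, Li, Jiang, and Hong \cite{LiJiangHong2026} gave a computer-assisted construction, for each $n\ge4$, of an open set of problems on which the long BB method is not superlinear. Exceptional linearly convergent orbits of \eqref{eq:csd} are exhibited in \cite{LiWang2026}.

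Sections~\ref{sec:dynamics}--\ref{sec:above} set up the dynamics, establish the balance law for \eqref{eq:product}, and prove the lower bounds. Sections~\ref{sec:backward}--\ref{sec:critical} prove \eqref{eq:intro-law}. Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $\Lambda$ and $m$.

\section{Quadratic cyclic dynamics}\label{sec:dynamics}

Let $Y:=\R^n/\R(1,\dots,1)$, with Lebesgue measure $\vol$. The \emph{state} of a gradient with nonzero spectral components is $y=(\log\norm{P_ig}^2)_{i=1}^n\in Y$. Its Rayleigh quotient, and the state after one cycle of \eqref{eq:csd}, are
\begin{equation}\label{eq:T}
  \tau(y)=\frac{\sum_i\lambda_ie^{y_i}}{\sum_ie^{y_i}},
  \qquad
  (Ty)_i=y_i+2m\log|\lambda_i-\tau(y)|.
\end{equation}
The map $T$ is defined outside the null set $\{\tau\in\Lambda\}$. By polar coordinates in each eigenspace, a null set of states corresponds to a null set of initial points.

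The next lemma is a probabilistic form of \cite[Lemma~5.1]{GuCSD2026}. We include the short proof.

\begin{lemma}\label{lem:branches}
Every $z\in Y$ has exactly $n-1$ preimages under $T$. They are given by
\begin{equation}\label{eq:preimage}
  z_i'=z_i-2m\log|\lambda_i-\tau|,
  \qquad
  \sum_{l=1}^n\frac{e^{z_l}}{(\lambda_l-\tau)^{2m-1}}=0,
\end{equation}
with one root $\tau=\tau(z')$ in each interval $(\lambda_s,\lambda_{s+1})$. Let $Z_0=z$, and let $Z_{k+1}$ be a preimage of $Z_k$ chosen uniformly at random. Then, for every measurable $F\ge0$,
\begin{equation}\label{eq:duality}
  \int_YF(y,Ty,\dots,T^Ky)\,dy
  =\rho^K\int_Y\E_zF(Z_K,\dots,Z_0)\,dz,
  \qquad
  \rho:=\frac{n-1}{2m-1}.
\end{equation}
\end{lemma}

\begin{proof}
The second equation in \eqref{eq:preimage} says that $\tau$ is the Rayleigh quotient of $z'$. Its left-hand side has no zero outside $[\lambda_1,\lambda_n]$. On each spectral gap it increases from $-\infty$ to $+\infty$ with positive derivative. This gives $n-1$ smooth inverse branches with disjoint images.

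By \eqref{eq:T}, $DT=I+uv^{\mathsf T}$, where $u_i=2m/(\tau-\lambda_i)$ and $v_i=(\lambda_i-\tau)e^{y_i}/\sum_le^{y_l}$. Since $\sum_iv_i=0$ and $v^{\mathsf T}u=-2m$, the determinant on $Y$ is $1-2m$. A change of variables on each inverse branch of $T^K$ proves \eqref{eq:duality}.
\end{proof}

In particular, preimages of null sets are null, so almost every forward orbit is defined for all time.

\section{A product Lyapunov function and its balance law}\label{sec:balance}

We call the indices $1,\dots,n$ \emph{labels}. The \emph{depth} of label $i$ is
\[
  \theta_i(y):=\max_ly_l-y_i.
\]
Order the labels by increasing depth, breaking ties by index. The first is the \emph{leader} $A$ and the second is the \emph{runner-up} $B$. Put
\begin{equation}\label{eq:GWxi}
  G:=\theta_B,
  \qquad
  W:=\sum_i\theta_i,
  \qquad
  \xi:=\max\{0,\,-G-\log\dist(\tau,\Lambda)\}.
\end{equation}
The leader alone forces $|\tau-\lambda_A|\le Ce^{-G}$. Thus $\xi$ measures any further closeness of $\tau$ to the spectrum. Note that
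\begin{equation}\label{eq:fW}
  -2\log\underline f(x)=W-(n-2m)\log\norm{g(x)}^2+O(1).
\end{equation}

\begin{lemma}\label{lem:balance}
Let one cycle take a point $x$ with state $y$ to $x^+$, where $\tau(y)\notin\Lambda$. Then
\begin{align}
  \log\norm{g(x^+)}^2&=\log\norm{g(x)}^2-G(y)+O(1),\label{eq:progress}\\
  W(Ty)&=W(y)-(n-2m)G(y)+2m\,\xi(y)+O(1).\label{eq:balance}
\end{align}
Consequently, $\underline f(x^+)=e^{-m\xi(y)+O(1)}\underline f(x)$.
\end{lemma}

\begin{proof}
Normalize $\max_iy_i=0$, and let $y^+\in\R^n$ be the vector defined by \eqref{eq:T}. We have $y_A^+\le-2mG+C$ and $y_i^+\le-G+C$ for $i\ne A$. At least one of $\lambda_A,\lambda_B$ is at distance at least $c$ from $\tau$. Hence $\max_iy_i^+=-G+O(1)$, which gives \eqref{eq:progress}.

All eigenvalues except the nearest one are at distance at least $c$ from $\tau$. Therefore
\[
  \sum_i\log|\lambda_i-\tau|=\log\dist(\tau,\Lambda)+O(1)=-G-\xi+O(1).
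\]
Insert both estimates into $W(Ty)=n\max_iy_i^+-\sum_iy_i^+$ to obtain \eqref{eq:balance}. The last assertion follows from \eqref{eq:fW}.
\end{proof}

\begin{lemma}\label{lem:cancellation}
Let $n\ge2m$. For almost every $y$ and all sufficiently large $K$,
\begin{equation}\label{eq:xi-bound}
  \max_{0\le k<K}\xi(T^ky)\le t_K:=K\log\rho+2n\log K.
\end{equation}
\end{lemma}

\begin{proof}
We first show that, for $R\ge1$ and large $t$,
\begin{equation}\label{eq:band}
  \vol\{W\le R,\ \xi>t\}\le CR^{n-2}e^{-t}.
\end{equation}
Let $\lambda_i$ be nearest to $\tau$, and set
\[
  S_+:=\sum_{l>i}(\lambda_l-\lambda_i)e^{-\theta_l},
  \qquad
  S_-:=\sum_{l<i}(\lambda_i-\lambda_l)e^{-\theta_l}.
\]
Then $S_++S_-\ge ce^{-G}$, while $\xi>t$ gives $|S_+-S_-|\le ne^{-G-t}$. For large $t$ this forces $1<i<n$ and $|\log(S_+/S_-)|\le Ce^{-t}$. For fixed $i$, adding $s$ to every $y_l$ with $l>i$ adds $s$ to $\log(S_+/S_-)$. Since $\{W\le R\}$ has diameter $O(R)$, Fubini's theorem gives \eqref{eq:band}.

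Now suppose that $W(y)\le K$ and that $k<K$ is the first index with $\xi(T^ky)>t_K$. By \eqref{eq:balance}, $W(T^ky)\le CK^2$. By \eqref{eq:duality} and \eqref{eq:band}, the set of all such $y$ has measure at most
\[
  \sum_{k<K}C\rho^kK^{2(n-2)}e^{-t_K}\le CK^{-3}.
\]
The Borel--Cantelli lemma completes the proof.
\end{proof}

\section{Lower bounds above the critical dimension}\label{sec:above}

All steps considered in this article lie in $[1/\lambda_n,1/\lambda_1]$. Hence
\begin{equation}\label{eq:one-step}
  \norm{I-\alpha_kH}\le C.
\end{equation}
This extends estimates at the ends of cycles to all iterations.

\begin{theorem}\label{thm:above}
Let $n>2m$. For almost every $x_0$, the iteration \eqref{eq:csd} satisfies $\norm{g_k}\ge e^{-Ck^2}$ for all sufficiently large $k$.
\end{theorem}

\begin{proof}
Sum \eqref{eq:balance} over $K$ cycles and use $W\ge0$ and \eqref{eq:xi-bound}. For large $K$ this gives
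\[
  (n-2m)\sum_{k<K}G(T^ky)\le W(y)+CK(1+t_K)\le CK^2.
\]
Now apply \eqref{eq:progress} and \eqref{eq:one-step}.
\end{proof}

The factor $t_K$ is lost only through cancellations, and a random weight controls them. Consider
\begin{equation}\label{eq:family}
  \alpha_k=\gamma_k\alpha^{\rm L}(g_{\nu(k)})+(1-\gamma_k)\alpha^{\rm S}(g_{\nu(k)}),
  \qquad
  \max\{0,k-m+1\}\le\nu(k)\le k,
\end{equation}
with prescribed indices $\nu(k)$. The BB family is the case $m=2$, $\nu(k)=\max\{0,k-1\}$.

\begin{theorem}\label{thm:random}
Let $n>2m$, and let the $\gamma_k\in[0,1]$ be independent random variables with densities bounded by $\kappa$. There is $r_0=r_0(\Lambda,m,\kappa)>0$ such that, whenever $P_ig_0\ne0$ for all $i$, the gradient method with steps \eqref{eq:family} satisfies
\[
  \liminf_{k\to\infty}\norm{g_k}^{1/k}\ge r_0
  \qquad\text{almost surely}.
\]
\end{theorem}

\begin{proof}
Put $\omega_k:=\alpha^{\rm L}(g_{\nu(k)})-\alpha^{\rm S}(g_{\nu(k)})$. As long as all spectral components are nonzero, $\omega_k>0$, and the conditional law of $\alpha_k$ given the past has density at most $\kappa/\omega_k$. By induction, almost surely no component ever vanishes.

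The convex function $\alpha\mapsto\norm{(I-\alpha H)g}^2/\norm g^2$ is minimal at $\alpha^{\rm S}(g)$, and its value at $\alpha^{\rm L}(g)$ is $\alpha^{\rm L}(g)/\alpha^{\rm S}(g)-1$. Therefore
\[
  \norm{(I-\alpha_kH)g_{\nu(k)}}^2\le\lambda_n\omega_k\norm{g_{\nu(k)}}^2.
\]
The iteration matrices commute, so \eqref{eq:one-step} gives $\norm{g_{k+1}}^2\le C\omega_k\norm{g_{k-m+1}}^2$ for $k\ge m-1$. Consider the following version of \eqref{eq:product} with memory:
\[
  F_k:=\frac{\prod_{i=1}^n\norm{P_ig_k}}{\prod_{j=0}^{m-1}\norm{g_{k-j}}^2}
  \le C\norm{g_k}^{n-2m}.
\]
It satisfies
\[
  \frac{F_{k+1}}{F_k}
  =\frac{\norm{g_{k-m+1}}^2}{\norm{g_{k+1}}^2}\prod_{i=1}^n|1-\alpha_k\lambda_i|
  \ge c\,s_k,
  \qquad
  s_k:=\frac{\min_i|\alpha_k-1/\lambda_i|}{\omega_k}.
\]
Given the past, the event $s_k\le s$ has probability at most $2n\kappa s$. The conditional mean of $s_k^{-1/2}$ is therefore at most $1+2n\kappa$. By Markov's inequality and the Borel--Cantelli lemma, almost surely
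\[
  \prod_{j=m-1}^{k-1}s_j\ge(2+2n\kappa)^{-2k}
\]
for all large $k$. Hence $\liminf F_k^{1/k}\ge c(2+2n\kappa)^{-2}$, and the assertion follows from $n>2m$.
\end{proof}

For example, $\gamma_k$ may be uniform on $[1-\varepsilon,1]$ for any $\varepsilon\in(0,1]$.

\section{The backward chain in the critical dimension}\label{sec:backward}

From now on,
\[
  n=2m,\qquad d:=n-1.
\]
Thus $d\ge3$ is odd and $\rho=1$. By \eqref{eq:duality}, estimates for the random backward chain give volume estimates for the deterministic method. By \eqref{eq:balance}, every preimage $z'$ of $z$ satisfies
\begin{equation}\label{eq:back-balance}
  W(z')=W(z)-n\,\xi(z')+O(1).
\end{equation}

\begin{lemma}\label{lem:lift}
For every state $z$ and every label $i\ne A$, some preimage $z'$ satisfies
\[
  G(z')+\xi(z')\ge\theta_i(z)/n-C.
\]
If $i\in\{1,n\}$, it satisfies $G(z')\ge\theta_i(z)/n-C$.
\end{lemma}

\begin{proof}
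The equation for $\tau$ in \eqref{eq:preimage} can be written as
\begin{equation}\label{eq:near-i}
  (\tau-\lambda_i)^d\varphi_i(\tau)=e^{-\theta_i},
  \qquad
  \varphi_i(\tau):=\sum_{l\ne i}\frac{e^{-\theta_l}}{(\lambda_l-\tau)^d}.
\end{equation}
Every term of $\varphi_i$ has positive derivative, and the term $l=A$ gives $\varphi_i'\ge c$ on the gaps adjacent to $\lambda_i$. If $\varphi_i(\lambda_i)\ge0$, then $i<n$ and we take the root in the gap to the right of $\lambda_i$. Otherwise $i>1$ and we take the root to the left. In both cases $c|\tau-\lambda_i|^n\le e^{-\theta_i}$, which proves the first assertion. If $i$ is an endpoint label, the differences $\lambda_l-\lambda_i$ have one sign, so $|\tau(z')-\lambda_i|\ge ce^{-G(z')}$. This proves the second.
\end{proof}

Fix a large horizon $K$ and put
\[
  \Xi:=4n^2\log K.
\]
We truncate the backward chain as follows. If the chosen preimage $z'$ of $z$ has $W(z')<W(z)-\Xi$, we replace it by the state with depths $(0,W(z)/d,\dots,W(z)/d)$. \emph{Henceforth $Z_k$, $\Prob_z$, and $\E_z$ refer to the truncated chain.} It satisfies
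\begin{equation}\label{eq:increments}
  -\Xi\le W(Z_{k+1})-W(Z_k)\le C.
\end{equation}

Call a state \emph{separated} if $G\ge W/(2n^2)$. Replacement states are separated. Apply Lemma~\ref{lem:lift} to the deepest label, whose depth is at least $W/d$. If the resulting preimage is not replaced, then $n\xi(z')\le\Xi+C$ by \eqref{eq:back-balance}. Hence, for large $K$,
\begin{equation}\label{eq:regeneration}
  \Prob_z(Z_1\text{ is separated})\ge1/d
  \qquad\text{whenever }W(z)\ge\tfrac12\Xi^{10/9}.
\end{equation}

We next compute the preimages of a state with at most two significant components. Set
\[
  \delta_{il}:=|\lambda_i-\lambda_l|,
  \qquad
  u:=e^{-G/d},
  \qquad
  t_l:=\frac{\lambda_A-\lambda_l}{\lambda_B-\lambda_l}\quad(l\ne A,B).
\]
Let $\mathcal G$ be the finite set consisting of $0$ and the numbers $d\log|t_l|$ for all distinct $A,B,l$. Given a large parameter $R$, put
\[
  L:=(\log R)^2.
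\]
A state is \emph{regular at scale $R$} if
\begin{equation}\label{eq:regular}
  \theta_l\ge L\quad(l\ne A,B),
  \qquad
  \dist(G,\mathcal G)\ge1/R.
\end{equation}
In that case $|1+t_lu|$ and $|1+(t_lu)^d|$ lie in $[c/R,C]$. For large $R$, every state with $G\ge L$ is regular. We shall often use that $e^{-cL}$ is eventually smaller than any fixed power of $1/R$.

\begin{lemma}\label{lem:regular}
Let $z$ be regular at a sufficiently large scale $R$. Its preimages can be indexed by the labels $i\ne A$ so that preimage $i$ has leader $i$ and depths
\begin{equation}\label{eq:depth-update}
  \theta_l'=\theta_l+\frac{\theta_i}{d}+n\log\frac{\delta_{li}}{\delta_{Ai}}+\zeta_{il}+O(R^{-3})
  \qquad(l\ne i),
\end{equation}
where
\[
  \zeta_{il}=
  \begin{cases}
    \frac nd\log|1+(t_iu)^d|,&i\ne B,\\
    n\log|1+t_lu|,&i=B,\ l\ne A,\\
    0,&i=B,\ l=A.
  \end{cases}
\]
\end{lemma}

\begin{proof}
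Let $i\ne A,B$. For $|\tau-\lambda_i|\le R^{-5}$, condition \eqref{eq:regular} gives
\[
  \varphi_i(\tau)=\frac{1+(t_iu)^d}{(\lambda_A-\lambda_i)^d}\bigl(1+O(R^{-4})\bigr).
\]
Since $d$ is odd and $e^{-\theta_i}\le e^{-L}$, equation \eqref{eq:near-i} has a root in this interval, and
\[
  |\tau-\lambda_i|=\delta_{Ai}\,e^{-\theta_i/d}\,|1+(t_iu)^d|^{-1/d}\bigl(1+O(R^{-4})\bigr).
\]

For $i=B$, write $\tau=(\lambda_B+v\lambda_A)/(1+v)$ with $v>0$. Then
\[
  \frac{\lambda_B-\tau}{\lambda_A-\tau}=-v,
  \qquad
  \left|\frac{\lambda_l-\tau}{\lambda_A-\tau}\right|=\frac{\delta_{lB}}{\delta_{AB}}|1+t_lv|
  \quad(l\ne A,B).
\]
For $|v/u-1|\le R^{-5}$, the equation in \eqref{eq:preimage} becomes
\[
  1-(u/v)^d+O(R^de^{-L})=0,
\]
so it has a root in this range. This root is at distance at least $c/R$ from every $\lambda_l$ with $l\ne A,B$.

We have found $d$ distinct roots, and hence all of them. Substitution in \eqref{eq:preimage} shows that $z_i'-z_l'$ equals the right-hand side of \eqref{eq:depth-update}. These differences are positive by \eqref{eq:regular}, so the new leader is $i$.
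\end{proof}

Here $\zeta_{il}=O(\log R)$, and $\zeta_{il}=O(e^{-G/d})$ once $G$ exceeds a constant. Summing \eqref{eq:depth-update} shows that $W$ drops by at most $n(n-2)\log R+C$. All our scales will satisfy $R\le K^3$, so a step from a regular state is never replaced.

We now correct $W$ by a bounded function of the leader. Define
\begin{equation}\label{eq:V}
  h_i:=\sum_{l\ne i}\log\delta_{il},
  \qquad
  V:=W-nh_A,
  \qquad
  \mu(A,i):=n(h_A-d\log\delta_{Ai}).
\end{equation}
Then $V=-2\log\underline f+O(1)$. For preimage $i$ of a regular state, \eqref{eq:depth-update} gives
\begin{equation}\label{eq:V-update}
  V(z')-V(z)=\mu(A,i)+\sum_{l\ne i}\zeta_{il}+O(R^{-3}).
\end{equation}
For each $A$, the numbers $\mu(A,i)$, $i\ne A$, have sum zero. They are not all zero, because at most two eigenvalues lie at a given distance from $\lambda_A$.

It is convenient to keep the $d$ labels other than the leader in \emph{slots} $1,\dots,d$, initially in any order. We drive the chain by independent uniform slots $j_1,j_2,\dots$. At a regular state, the choice $j$ selects the preimage indexed by the label in slot $j$, and the old leader moves into that slot. At other states, any correspondence between slots and preimages may be used.

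Let $X_k\in\R^d$ list the depths of $Z_k$ by slot. If $Z_{k-1}$ is regular, then
\begin{equation}\label{eq:linear}
  X_k=M_{j_k}X_{k-1}+O(\log R),
  \qquad
  (M_jX)_l:=
  \begin{cases}
    X_l+X_j/d,&l\ne j,\\
    X_j/d,&l=j.
  \end{cases}
\end{equation}
The error is $O(1)$ if $G(Z_{k-1})\ge L$. The matrices $M_j$ are nonnegative with column sums one, so they do not expand the $\ell^1$ norm.

The \emph{model chain} is $U_k=M_{j_k}U_{k-1}$, with labels exchanged by the same rule at every step. Its initial value $U_0$ is independent of the choices and uniform on a simplex $\Delta_S:=\{X\ge0:\sum_lX_l=S\}$.

\begin{lemma}\label{lem:model}
The model chain has the following properties.
\begin{enumerate}
\item Every $U_k$ is uniform on $\Delta_S$. For $k\ge1$, its smallest coordinate is in slot $j_k$.
\item The $\ell^1$ operator norm of $M_{j_k}\cdots M_{j_1}$ on vectors of sum zero has mean at most $Ce^{-ck}$.
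\item After $k$ steps, the ordered pair of labels in any two prescribed positions (slots or the leading position) is uniform up to an error $O(e^{-ck})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $M_j$ maps $\Delta_S$ bijectively onto the part where coordinate $j$ is smallest. These $d$ parts have equal volume and tile $\Delta_S$, which proves (1).

The product $M_d\cdots M_1$ has positive entries, so it strictly contracts vectors of sum zero. It occurs independently in disjoint blocks of $d$ choices, each time with probability $d^{-d}$. This proves (2).

The exchanges with the leading position generate the symmetric group, and the resulting walk has period two. Its law therefore approaches the uniform law on a coset of the alternating group exponentially fast. That group is doubly transitive for $n\ge4$, which proves (3).
\end{proof}

Since $d\ge3$, one coordinate of $U_k$ has density at most $C/S$, and two coordinates have joint density at most $C/S^2$.

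\begin{lemma}\label{lem:quiet}
Fix $\eta>0$. Let $R\le K^3$ be large, $G(z)\ge\eta R$, and $L\le N\le R^{2/5}$. With $\Prob_z$-probability at least $1-C_\eta N^2/R$,
\[
  G(Z_k)\ge L\quad(0\le k\le N),
  \qquad
  V(Z_N)-V(z)=\mathcal M_N+O(NR^{-3}).
\]
Here $\mathcal M$ is a martingale with $\mathcal M_0=0$, increments bounded by $C$, and conditional variances at least $c$.
\end{lemma}

\begin{proof}
Let $A_k$ be the leader of the model chain and put $\mathcal M_N:=\sum_{k<N}\mu(A_k,A_{k+1})$. Given the past, $A_{k+1}$ is uniform on the labels other than $A_k$. Hence $\mathcal M$ has the stated properties.

Take $S=R$, so that $X_0\ge\eta U_0$ coordinatewise. Up to and including the first time at which $G<L$, formula \eqref{eq:linear} gives $X_k\ge\eta U_k-Ck$. If this time is at most $N$, then some $U_k$ with $k\le N$ has a coordinate below $(L+CN)/\eta$. That event has probability at most $C_\eta N^2/R$. Outside it, sum \eqref{eq:V-update}.
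\end{proof}

\section{Why the drift is positive}\label{sec:drift}

The martingale approximation fails when the two largest components are comparable. At level $W=R$ this happens with frequency of order $1/R$, which cannot be neglected over a time of order $R^2$. By \eqref{eq:V-update}, a regular state satisfies
\begin{equation}\label{eq:D}
\begin{aligned}
  \E_zV(Z_1)-V(z)&=D_{AB}(G)+O(R^{-3}),\\
  D_{AB}(s)&:=\frac nd\sum_{l\ne A,B}\Bigl(\log|1+t_le^{-s/d}|+\log|1+t_l^de^{-s}|\Bigr).
\end{aligned}
\end{equation}
The function $D_{AB}$ decays exponentially and has only logarithmic singularities, all in $\mathcal G$. Thus $D_{AB}\in L^1(0,\infty)\cap L^2(0,\infty)$, and
\begin{equation}\label{eq:D-derivative}
  |D_{AB}'(s)|\le C\bigl(1+1/\dist(s,\mathcal G)\bigr).
\end{equation}
It can be negative, but the sum of its integrals is positive for every spectrum.

\begin{lemma}\label{lem:dilog}
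We have
\[
  \beta:=\sum_{A\ne B}\int_0^\infty D_{AB}(s)\,ds
  =\frac{n^2}{2}\sum_{A<B}\ \sum_{l\ne A,B}\log^2|t_l|>0.
\]
\end{lemma}

\begin{proof}
Let $I(t):=\int_0^1\log|1+tv|\,dv/v$. The integral of $D_{AB}$ is $\frac nd\sum_l\bigl(d\,I(t_l)+I(t_l^d)\bigr)$. The classical inversion formula for the dilogarithm reads
\[
  I(t)+I(1/t)=\frac12\log^2|t|+
  \begin{cases}
    \pi^2/6,&t>0,\\
    -\pi^2/3,&t<0.
  \end{cases}
\]
Indeed, the left-hand side has derivative $\log|t|$ with respect to $\log|t|$, while $I(1)=\pi^2/12$ and $I(-1)=-\pi^2/6$.

Exchanging $A$ and $B$ inverts $t_l$, and $t_l^d$ has the sign of $t_l$. In any triple of labels, $t_l$ is negative when $l$ is the middle label and positive for the other two choices of $l$. The multiples of $\pi^2$ therefore cancel within each triple. The remaining coefficient is $\frac nd\cdot\frac{d+d^2}{2}=\frac{n^2}{2}$. Finally, $|t_l|\ne1$ when $l$ is not the middle label.
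\end{proof}

To use this integral, we must show that the chain samples $D_{AB}$ almost uniformly, whatever its initial state.

\begin{lemma}\label{lem:coupling}
Let $R\le K^3$ be large, $N:=\lceil L\rceil$, $S\in[R/2,2R]$, and $W(Z_0)=S+O(N\log R)$. Run the model chain on $\Delta_S$. Let $\mathcal R$ be the event that $Z_0,\dots,Z_{N-1}$ are regular. On $\mathcal R$, outside an event of probability $O(R^{-10})$, the following hold.
\begin{enumerate}
\item $\norm{X_k-U_k}_1\le L^2$ for $N/2\le k\le N$.
\item If the last $r$ choices all equal $j$, where $1\le r\le N/2$, then
\[
  X_{N,j}=U_{N,j}+O(L^2d^{-r}+R^{-3}).
\]
\item If $G(Z_N)<L/(2d)$, the runner-up of $Z_N$ is in slot $j_N$.
\end{enumerate}
Moreover,
\begin{equation}\label{eq:irregular}
  \Prob\bigl(\mathcal R\cap\{Z_N\text{ is not regular}\}\bigr)\le CL^5R^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:model}(2) and Markov's inequality, outside an event of probability $O(R^{-10})$ the first $\lfloor N/2\rfloor$ matrices map $\Delta_S$ to a set of diameter at most one. The distance from $X_0$ to $\Delta_S$ and the errors in \eqref{eq:linear} total $O(N\log R)=o(L^2)$. This proves (1).

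After a regular step through slot $j$, formula \eqref{eq:depth-update} shows that the depth in slot $j$ is at most $G+C$. Suppose that the new state is regular and that $j$ is chosen again. Either slot $j$ holds the runner-up, or its depth is at least $L$ and hence $G\ge L-C$. In both cases $\zeta_{iA}=O(R^{-3})$, so the depth in slot $j$ is divided by $d$ up to an error $O(R^{-3})$. Apply this to the last $r-1$ steps and use (1) at time $N-r+1$. This proves (2).

If the last step does not select the runner-up, all new depths other than the leader's are at least $L/d-C\log R$. If it does, all slots other than $j_N$ have depth at least $L-C\log R$. This proves (3).

There are two ways for $Z_N$ to be irregular. If two coordinates of $X_N$ are below $L$, then two coordinates of $U_N$ are below $2L^2$. This has probability $O(L^4R^{-2})$.

Otherwise $|G(Z_N)-\gamma|<1/R$ for some $\gamma\in\mathcal G$. By (3), $G(Z_N)=X_{N,j}$ with $j=j_N$. Let $r$ be the length of the maximal final run of choices equal to $j$. The event $r>1+3\log_dR$ has probability $O(R^{-3})$. For smaller $r$, assertion (2) and the identity $U_{N,j}=d^{-r}U_{N-r,j}$ give
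\[
  U_{N-r,j}=d^r\gamma+O(L^2+d^r/R).
\]
The preceding choice $j'$ differs from $j$, and Lemma~\ref{lem:model}(1) gives
\[
  U_{N-r,j'}\le U_{N-r,j}\le C(d^r+L^2).
\]
The last $r$ choices are independent of $U_{N-r}$. For fixed $r,j,j',\gamma$, the probability is therefore at most
\[
  Cd^{-r}\cdot\frac{L^2+d^r/R}{R}\cdot\min\left\{1,\frac{d^r+L^2}{R}\right\}
  \le\frac{CL^4}{R^2}.
\]
Summing over the $O(\log R)$ possibilities proves \eqref{eq:irregular}.
\end{proof}

\begin{proposition}\label{prop:drift}
Let $W(z)=R$, and suppose that $R$ and the integer $\ell$ satisfy
\begin{equation}\label{eq:range}
  \Xi^{10/9}\le R\le K^3,
  \qquad
  (\log R)^4\le\ell\le R^{1/100}.
\end{equation}
Then, uniformly as $K\to\infty$,
\begin{equation}\label{eq:drift}
  \E_z\bigl[V(Z_{\ell+1})-V(Z_\ell)\bigr]
  =\frac1R\left(\frac{(d-1)\beta}{n}+o(1)\right).
\end{equation}
\end{proposition}

\begin{proof}
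Regularity refers to scale $R$, and $N:=\lceil L\rceil$. By \eqref{eq:increments}, $W(Z_k)=R(1+o(1))$ for all $k\le\ell+1$.

\emph{Step 1: the late states are regular.} By \eqref{eq:regeneration} and Lemma~\ref{lem:quiet}, the next $N+1$ states after any time up to $\ell/2$ are all regular with conditional probability at least $1/(2d)$. The first $\ell/2$ steps contain at least $cL$ disjoint trials of this kind. Hence one of them succeeds, except with probability $e^{-cL}$. The first irregular state after a success is preceded by $N$ regular states. Thus \eqref{eq:irregular} shows that the event
\[
  \mathcal E:=\{Z_k\text{ is regular for all }\ell/2\le k\le\ell\}
\]
satisfies
\begin{equation}\label{eq:E}
  \Prob_z(\mathcal E^c)\le e^{-cL}+C\ell L^5R^{-2}=O(R^{-1.98}).
\end{equation}

\emph{Step 2: the drift in the model.} Condition on the path up to time $\ell-2N$, and put $S:=W(Z_{\ell-2N})$. Start the model labels at time $\ell-2N$ from the actual labels. Start the model vector $U$ at time $\ell-N$ from an independent uniform point of $\Delta_S$. At time $\ell$, let $\widehat A$ be the model leader, let $\widehat B$ be the model label in slot $j:=j_\ell$, and put $\widehat G:=U_{\ell,j}$.

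By Lemma~\ref{lem:model}(1), $\widehat G$ is the smallest coordinate of a uniform point of $\Delta_S$. Its density is
\[
  \frac{d(d-1)}{S}\left(1-\frac{d\cdot s}{S}\right)^{d-2},
  \qquad 0\le s\le S/d.
\]
Given $U$ and the last $N$ choices, $\widehat A$ and $\widehat B$ are the labels in two determined positions at time $\ell-N$. By Lemma~\ref{lem:model}(3), they are asymptotically uniform on the $nd$ ordered pairs. Dominated convergence gives
\begin{equation}\label{eq:model-drift}
  \E D_{\widehat A\widehat B}(\widehat G)=\frac1R\left(\frac{(d-1)\beta}{n}+o(1)\right),
  \qquad
  \E D_{\widehat A\widehat B}(\widehat G)^2\le\frac CR.
\end{equation}

\emph{Step 3: comparison.} On $\mathcal E$ the model labels are the actual labels, and Lemma~\ref{lem:coupling} applies to the last $N$ steps. Let $\mathcal B$ be the union of $\mathcal E^c$, the exceptional event of that lemma, the event $\dist(\widehat G,\mathcal G)<R^{-1/8}$, and the event that some $U_k$ with $\ell-N\le k\le\ell$ has two coordinates below $R^{2/5}$. Then
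\[
  \Prob(\mathcal B)\le C\bigl(R^{-1.98}+R^{-9/8}+LR^{-6/5}\bigr)=O(R^{-9/8}).
\]

Let $A,B,G$ belong to $Z_\ell$, and work outside $\mathcal B$. If $\min\{G,\widehat G\}\ge L/(2d)$, then $D_{AB}(G)$ and $D_{\widehat A\widehat B}(\widehat G)$ are both $O(R^{-3})$.

Suppose instead that $\min\{G,\widehat G\}<L/(2d)$. By Lemma~\ref{lem:coupling}(1) and (3), $\widehat G\le2L^2$. If the maximal final run of choices $j$ has length $r\le N/2$, then two coordinates of $U_{\ell-r}$ are at most $2L^2d^r$. Hence $d^r\ge R^{2/5}/(2L^2)$. If the run is longer, take $r=\lfloor N/2\rfloor$. In both cases Lemma~\ref{lem:coupling}(2) gives
\[
  |X_{\ell,j}-\widehat G|\le R^{-1/4}.
\]
Slot $j$ holds the runner-up: this follows from Lemma~\ref{lem:coupling}(3) if $G<L/(2d)$, and from the regularity of $Z_\ell$ if $\widehat G<L/(2d)$. Thus $(A,B)=(\widehat A,\widehat B)$ and $|G-\widehat G|\le R^{-1/4}$. By \eqref{eq:D-derivative}, the two drifts differ by $O(R^{-1/8})$. This case requires $\widehat G\le L$, so it has probability $O(L/R)$ and contributes an error $o(1/R)$.

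It remains to bound the contributions of $\mathcal B$. The actual conditional drift at $Z_\ell$ is $O(\log R)$ if $Z_\ell$ is regular, and $O(\Xi)=O(R^{9/10})$ in any case. By \eqref{eq:E}, its contribution is
\[
  O(R^{-9/8}\log R+R^{-1.08})=o(1/R).
\]
By \eqref{eq:model-drift} and the Cauchy--Schwarz inequality, the contribution of the model drift is $O(R^{-1/2}R^{-9/16})=o(1/R)$. Hence \eqref{eq:D} and \eqref{eq:model-drift} give \eqref{eq:drift}.
\end{proof}

\begin{remark}
The mean of $\mu(A,i)^2$ over all ordered pairs is $\sigma^2=2\beta/n$. The leading term in \eqref{eq:drift} is therefore $(d-1)\sigma^2/(2R)$. This is the radial drift of a Brownian motion in $\R^d$, as the invariance of volume on the $d$-dimensional space $Y$ suggests. We use only its sign.
\end{remark}

\section{The exponent $3/2$ by hitting-time estimates}\label{sec:critical}

For the truncated chain, define
\[
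  \vartheta(R):=\sup_{z\in Y}\E_z\min\{k\ge0:W(Z_k)\ge R\}.
\]
Proposition~\ref{prop:drift} applies only above a power of $\log K$. The next lemma covers the lower levels.

\begin{lemma}\label{lem:climb}
For large $K$ and $1\le R\le K$, we have $\vartheta(R)\le\exp(CR^{4/5})$.
\end{lemma}

\begin{proof}
Let $R_*$ be a large constant. We first show that, from every state, a bounded number of suitable choices leads to a separated state with $W\ge R_*$. If a replacement occurs along the way, the claim holds, because a replacement state is separated and has $W\ge\Xi$.

Since $n\ge4$, one of the intervals $[\lambda_1,\lambda_2]$ and $[\lambda_{n-1},\lambda_n]$ does not contain $(\lambda_1+\lambda_n)/2$. By \eqref{eq:preimage}, the corresponding branch changes $z_1-z_n$ by at least $c$, always in the same direction. For any constant $R'$, boundedly many such steps therefore give $|z_1-z_n|\ge R'$. An endpoint label then has depth at least $R'$, and Lemma~\ref{lem:lift} gives a preimage with $G\ge R'/n-C$. Now use Lemma~\ref{lem:regular} at a fixed large scale and select the deepest label. This changes $W$ by $O(1)$ and gives $G\ge W/d^2-C$. For $R'$ large, the claim follows.

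Next let $z$ be separated with $R_*\le S:=W(z)\le K$, and put $N:=\lfloor S^{2/5}\rfloor$. The martingale of Lemma~\ref{lem:quiet} has mean zero, second moment at least $cN$, and fourth moment at most $CN^2$. H\"older's inequality gives $\E\max\{\mathcal M_N,0\}\ge c\sqrt N$, and the Paley--Zygmund inequality gives
\[
  \Prob(\mathcal M_N\ge c\sqrt N)\ge c.
\]
The exceptional probability in Lemma~\ref{lem:quiet} is $O(S^{-1/5})$. Follow these $N$ steps by a choice of the deepest label. If $R_*$ is large, then with probability at least $c$ the state $Z_{N+1}$ is separated and $W(Z_{N+1})\ge S+cS^{1/5}$.

At most $CR^{4/5}$ consecutive successes are needed to reach level $R$, and they take at most $CR^{6/5}$ steps. From every state, level $R$ is thus reached within $CR^{6/5}$ steps with probability at least $\exp(-CR^{4/5})$. The Markov property gives the result.
\end{proof}

Define the averaged Lyapunov function
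\[
  \Psi_\ell(z):=\E_zV(Z_\ell).
\]
By \eqref{eq:increments}, $|\Psi_\ell-W|\le C\ell\Xi$ on all of $Y$. For large $K$, Proposition~\ref{prop:drift} and Lemma~\ref{lem:dilog} give
\begin{equation}\label{eq:subharmonic}
  \E_z\Psi_\ell(Z_1)\ge\Psi_\ell(z)
  \qquad\text{whenever $R=W(z)$ and $\ell$ satisfy \eqref{eq:range}}.
\end{equation}

\begin{lemma}\label{lem:bootstrap}
Let $K$ be large and $R_1<R_2$. Suppose that a single integer $\ell$ satisfies \eqref{eq:range} for all $R\in[R_1/4,R_2]$. Then
\[
  \vartheta(R_2)\le CR_2^2\bigl(1+\vartheta(R_1)\bigr).
\]
\end{lemma}

\begin{proof}
Note that $\ell\Xi=o(R_1)$. Put $\Phi:=\max\{\Psi_\ell-R_1/2,0\}^2$, and let $W(z)<R_2$. If $\Phi(z)>0$, then $W(z)\ge R_1/4$, so \eqref{eq:subharmonic} and Jensen's inequality give $\E_z\Phi(Z_1)\ge\Phi(z)$. If $\Phi(z)=0$, this inequality is trivial.

Let $\mathcal S$ be the set of separated states with $3R_1/4\le W<R_2$. Take $z\in\mathcal S$ and $R:=W(z)$. By Lemma~\ref{lem:regular}, $z$ and all its preimages have $G\ge cR$. At each of these states, Lemma~\ref{lem:quiet} with $N=\ell$ gives
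\[
  \Psi_\ell=V+O(\ell^3\Xi/R)=V+o(1).
\]
By \eqref{eq:V-update}, $\Psi_\ell(Z_1)$ therefore has variance at least $c$ under $\Prob_z$. All its values exceed $R_1/2$. Together with \eqref{eq:subharmonic}, this yields
\[
  \E_z\Phi(Z_1)\ge\Phi(z)+c
  \qquad(z\in\mathcal S).
\]

Up to and including the first time at which $W\ge R_2$, we have $\Phi\le CR_2^2$. By optional stopping, the expected number of visits to $\mathcal S$ before that time is at most $CR_2^2$.

From any state, the chain reaches $W\ge R_1$ in expected time at most $\vartheta(R_1)$. By \eqref{eq:increments} and \eqref{eq:regeneration}, the following state lies in $\mathcal S\cup\{W\ge R_2\}$ with probability at least $1/d$. The expected time to the next visit to this set is thus at most $d(1+\vartheta(R_1))$. The strong Markov property completes the proof.
\end{proof}

\begin{theorem}\label{thm:critical}
Let $m\ge2$, and let $H\succ0$ have exactly $2m$ distinct eigenvalues. For Lebesgue-almost every $x_0$, the iteration \eqref{eq:csd} does not terminate and satisfies
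\begin{equation}\label{eq:main}
  \lim_{k\to\infty}\frac{\log\log(1/\norm{g_k})}{\log k}=\frac32.
\end{equation}
The same law holds for the error norms and the objective gaps. In particular, $\norm{g_k}^{1/k}\to0$.
\end{theorem}

\begin{proof}
Fix $0<\varepsilon<1/10$, and let $K$ be large.

\emph{Step 1: reaching a high level.} Lemma~\ref{lem:climb} gives
\[
  \vartheta\bigl((\log K)^{6/5}\bigr)\le\exp\bigl(C(\log K)^{24/25}\bigr)=K^{o(1)}.
\]
Apply Lemma~\ref{lem:bootstrap} with
\[
  R_1=(\log K)^{6/5},\qquad R_2=(\log K)^{600},\qquad \ell=\lfloor(\log\log K)^5\rfloor,
\]
and then with
\[
  R_1=(\log K)^{600},\qquad R_2=K^{1/2-\varepsilon},\qquad \ell=\lfloor(\log K)^5\rfloor.
\]
We obtain
\begin{equation}\label{eq:hitting}
  \vartheta(K^{1/2-\varepsilon})\le K^{1-2\varepsilon+o(1)}.
\end{equation}

\emph{Step 2: slow descent.} Keep $\ell=\lfloor(\log K)^5\rfloor$. By \eqref{eq:subharmonic}, $\Psi_\ell(Z_k)$ is a submartingale as long as $K^{1/4}\le W(Z_k)\le K^3$. Its increments, and its distance from $W(Z_k)$, are $O((\log K)^6)$. Let $S\ge K^{1/4}$, $2S\le W(z)\le2K^2$, and $1\le t\le K$. By \eqref{eq:increments}, $W$ stays below $K^3$ for $t$ steps. Azuma's inequality, applied to the process stopped when $W<S$, gives
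\begin{equation}\label{eq:descent}
  \Prob_z\Bigl(\min_{k\le t}W(Z_k)<S\Bigr)
  \le\exp\left(-\frac{cS^2}{t(\log K)^{12}}\right).
\end{equation}

\emph{Step 3: total progress along backward paths.} Let $W(z)\le K^2$, so that $W(Z_k)\le2K^2$ for $k\le K$. Put
\[
  \Sigma:=\sum_{k=1}^KG(Z_k).
\]
If $\Sigma>2K^{3/2+\varepsilon}$, then $W(Z_k)\ge2K^{1/2+\varepsilon}$ for some $k\le K$. Hence \eqref{eq:descent} gives
\begin{equation}\label{eq:upper-tail}
  \Prob_z\bigl(\Sigma>2K^{3/2+\varepsilon},\ W(Z_K)\le K^{1/2}\bigr)\le Ke^{-K^\varepsilon}.
\end{equation}

For the other direction, take $\lfloor K^\varepsilon\rfloor$ consecutive blocks of length $\lfloor K^{1-\varepsilon}\rfloor$. Put $R:=K^{1/2-\varepsilon}$ and $t:=\lfloor K^{1-3\varepsilon}\rfloor$. In each block, whatever the past, the following three events occur together with probability $1-o(1)$. The chain reaches $W\ge R$ in the first half of the block, by \eqref{eq:hitting} and Markov's inequality. It then keeps $W\ge R/2$ for $t$ steps, by \eqref{eq:descent}. At least $t/(2d)$ of these $t$ states are separated, by \eqref{eq:regeneration} and Azuma's inequality. Such a block contributes at least $ctR\ge K^{3/2-5\varepsilon}$ to $\Sigma$. Therefore
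\begin{equation}\label{eq:lower-tail}
  \Prob_z\bigl(\Sigma<K^{3/2-5\varepsilon}\bigr)\le2^{-\lfloor K^\varepsilon\rfloor}.
\end{equation}

\emph{Step 4: return to the forward dynamics.} Let $E_K$ be the set of states $y$ that satisfy $W(y)\le K^{1/2}$ and \eqref{eq:xi-bound} but violate
\begin{equation}\label{eq:sumG}
  K^{3/2-5\varepsilon}\le\sum_{k<K}G(T^ky)\le2K^{3/2+\varepsilon}.
\end{equation}
For $y\in E_K$, formula \eqref{eq:balance} shows that each of the first $K$ cycles increases $W$ by at most $2n^2\log K+C\le\Xi$. Thus $W(T^Ky)\le K^2$, and the reversed orbit contains no step that the truncation would replace. Its probability under the truncated chain is at least its probability under the chain of Lemma~\ref{lem:branches}. Since $\rho=1$, formulas \eqref{eq:duality}, \eqref{eq:upper-tail}, and \eqref{eq:lower-tail} give
\[
  \vol(E_K)\le CK^{2d}\Bigl(Ke^{-K^\varepsilon}+2^{-\lfloor K^\varepsilon\rfloor}\Bigr).
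\]
This is summable in $K$. By the Borel--Cantelli lemma and Lemma~\ref{lem:cancellation}, almost every $y$ satisfies \eqref{eq:sumG} for all large $K$.

Let $\varepsilon$ tend to zero along a sequence. By \eqref{eq:progress},
\[
  -\log\norm{g_{mK}}^2=-\log\norm{g_0}^2+\sum_{k<K}G(T^ky)+O(K)=K^{3/2+o(1)}
\]
for almost every $x_0$. Estimate \eqref{eq:one-step} extends this to all iterations and proves \eqref{eq:main}. The error norm is comparable to $\norm{g_k}$ and the objective gap to $\norm{g_k}^2$, so they obey the same law.
\end{proof}

\section{Conclusion and limitations}

The product \eqref{eq:product} has degree $n-2m$, and the sign of this degree separates three regimes of cyclic steepest descent. For $n<2m$, Gu's theorem gives doubly exponential convergence from almost every initial point. For $n=2m$, we have shown that the rate is $\exp(-k^{3/2+o(1)})$ for every spectrum and almost every initial point. The critical dimension thus lies on the superlinear side of the Dai--Fletcher transition. For $n>2m$, doubly exponential convergence occurs only on a null set of initial points, and the random mixing of Theorem~\ref{thm:random} almost surely rules out superlinear convergence.

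We have not proved the predicted linear lower bound for the unperturbed method when $n>2m$. The bound $\exp(-O(k^2))$ is weaker, and \eqref{eq:balance} shows that the missing estimate is $\sum_{k<K}\xi(T^ky)=O(K)$ for almost every $y$. Theorems~\ref{thm:above} and~\ref{thm:critical} rely on the constant Jacobian of the cycle map and do not cover the pure BB iteration, which enters only through the randomized family \eqref{eq:family}. All results concern quadratics in exact arithmetic, and we give no useful bound on the number of iterations needed before \eqref{eq:intro-law} becomes visible.

\begin{thebibliography}{99}

\bibitem{Akaike1959}
H.~Akaike, \emph{On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method}, Ann. Inst. Statist. Math. \textbf{11} (1959), 1--16.

\bibitem{BarzilaiBorwein1988}
J.~Barzilai and J.~M. Borwein, \emph{Two-point step size gradient methods}, IMA J. Numer. Anal. \textbf{8} (1988), 141--148.

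\bibitem{Dai2003}
Y.-H. Dai, \emph{Alternate step gradient method}, Optimization \textbf{52} (2003), 395--415.

\bibitem{DaiFletcher2005}
Y.-H. Dai and R.~Fletcher, \emph{On the asymptotic behaviour of some new gradient methods}, Math. Program. \textbf{103} (2005), 541--559.

\bibitem{DaiHuangLiu2019}
Y.-H. Dai, Y.~Huang, and X.-W. Liu, \emph{A family of spectral gradient methods for optimization}, Comput. Optim. Appl. \textbf{74} (2019), 43--65.

\bibitem{Friedlander1999}
A.~Friedlander, J.~M. Mart\'inez, B.~Molina, and M.~Raydan, \emph{Gradient method with retards and generalizations}, SIAM J. Numer. Anal. \textbf{36} (1999), 275--289.

\bibitem{GuCSD2026}
R.~Gu, \emph{Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions}, arXiv:2609.25800, 2026.

\bibitem{GuBB2026}
R.~Gu, \emph{Root-superlinear convergence of the three-dimensional Barzilai--Borwein method and the choice of initial points}, arXiv:2612.33496, 2026.

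\bibitem{Lamperti1960}
J.~Lamperti, \emph{Criteria for the recurrence or transience of stochastic process.~I}, J. Math. Anal. Appl. \textbf{1} (1960), 314--330.

\bibitem{LiJiangHong2026}
D.~Li, X.~Jiang, and M.~Hong, \emph{Barzilai--Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$}, arXiv:2607.21579, 2026.

\bibitem{LiWang2026}
Y.~Li and Q.~Wang, \emph{Counterexamples to $R$-superlinear convergence of cyclic steepest descent}, arXiv:2610.00939, 2026.

\bibitem{RaydanSvaiter2002}
M.~Raydan and B.~F. Svaiter, \emph{Relaxed steepest descent and Cauchy--Barzilai--Borwein method}, Comput. Optim. Appl. \textbf{21} (2002), 155--167.

\bibitem{YangYuanLyapunov2026}
S.~Yang and Y.-X. Yuan, \emph{Lyapunov functions and $R$-linear convergence for quadratic Barzilai--Borwein dynamics}, arXiv:2609.12084, 2026.

\bibitem{YangYuanSharp2026}
S.~Yang and Y.-X. Yuan, \emph{The sharp worst-case asymptotic rate of the Barzilai--Borwein method in $\R^d$ and Hilbert spaces}, arXiv:2608.07839, 2026.

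\end{thebibliography}

\end{document}
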